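# Global Convergence without Regularity for Area Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Moré's trust region method solves a nonlinear complementarity problem if its iterates are bounded and have a regular limit point. We add one projection step per iteration, together with a restart rule. The modified method keeps this guarantee and the local convergence rates. It also drives the residual to zero, from any nonnegative starting point, whenever the mapping is continuously differentiable, satisfies a weak coercivity condition, and the two smallest eigenvalues of the symmetric part of its Jacobian matrix have a nonnegative sum on the orthant. Such problems may have several isolated solutions and irregular local minimizers, and they need not satisfy a $P_0$ or weak Minty condition. If the step sizes are chosen from known bounds on the mapping and its Jacobian matrix, a point with residual at most $\varepsilon$ is found in $O(\varepsilon^{-4})$ iterations, with no explicit dependence on the dimension. The proof replaces the merit function by an estimate of the circulation of the mapping along the iterates.

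## 1 Introduction

Equilibrium models with nonconvex effects often have several isolated solutions, and the convergence theory of descent methods says little about them. We consider models in the complementarity form

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0. \tag{1.1}$$

Moré [16] proposed solving (1.1) by applying a trust region method to

$$\min\{\tfrac12\|h(z)\|^2 : z=(x,y)\ge 0\},\qquad h(x,y)=\begin{pmatrix}f(x)-y\\ \operatorname{diag}(y)\,x\end{pmatrix}. \tag{1.2}$$

His global convergence theorem [16, Theorem 5.1] shows that the residual $\|h(z_k)\|$ tends to zero if $\{x_k\}$ is bounded and has a limit point that satisfies a regularity condition. Some such condition is needed, since (1.2) can have local minimizers with a positive residual.

Other merit functions lead to other regularity conditions. For the Fischer–Burmeister function it suffices that the Jacobian matrix be a $P_0$-matrix at the limit point; see Facchinei and Soares [9] and De Luca, Facchinei, and Kanzow [4]. Billups and Ferris [1] escape from local minimizers by solving perturbed problems, and obtain convergence when $f$ is pseudomonotone at a solution.

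Polynomial iteration bounds for nonmonotone problems also require structure. They are known, for example, for gradient mappings, under the weak Minty condition of Diakonikolas, Daskalakis, and Jordan [6], and under error bounds for a gap function, as in Zhao, Zhu, and Zhang [20]. For linear problems with sufficient matrices the bounds depend on the handicap; see Ma, Végh, and Vladu [14]. Simplicial and homotopy methods (Eaves and Saigal [7], Billups and Watson [2]) converge under little more than a coercivity condition. In that generality, however, fixed point problems require a number of function evaluations that is exponential in the dimension (Hirsch, Papadimitriou, and Vavasis [11]).

We extend Moré's theorem to a class of mappings that we call area monotone. The main case is defined by

$$\lambda_1(x)+\lambda_2(x)\ge 0,\qquad x\ge 0, \tag{1.3}$$

where $\lambda_1(x)\le\lambda_2(x)$ are the two smallest eigenvalues of $\frac12(f'(x)+f'(x)^T)$. Monotonicity is the stronger requirement $\lambda_1(x)\ge0$. Condition (1.3) permits a negative eigenvalue, whose eigenvector may change with $x$. We also use a coercivity condition of the type studied in [15]: for some $\bar x\ge0$ and $r>0$,

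$$(x-\bar x)^Tf(x)\ge 0\quad\text{whenever}\quad x\ge0,\quad \|x-\bar x\|\ge r. \tag{1.4}$$

Our method supplements each trust region iteration with one projection step for a regularized problem, at the cost of one evaluation of $f$. The residual tends to zero under Moré's hypotheses. It also tends to zero under (1.3) and (1.4), with no assumption of regularity or of boundedness of the iterates. In the second case, step sizes based on known bounds for $f$ and $f'$ produce a point with residual at most $\varepsilon$ in $O(\varepsilon^{-4})$ iterations, and the dimension does not appear in the bound. We know of no earlier bound for this class that is polynomial in both the dimension and $1/\varepsilon$.

The strict form of (1.3) comes from differential equations. Smith [18] showed that it forces bounded trajectories of $\dot x=-f(x)$ to converge to equilibria. Muldowney [17] and Li and Muldowney [12, 13] developed versions for other norms, and the property is now called 2-contraction [19]. We take from this work the condition itself and the idea of following the area of a surface that spans a closed curve. The convergence theorems in [13, 18] are qualitative and concern unconstrained flows. Our contribution is a quantitative estimate for a discrete, constrained iteration, which is strong enough to cover the nonstrict inequality (1.3).

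The area monotone class neither contains nor is contained in the $P_0$ class. The iteration bound is due to the projection steps, while the trust region steps supply the fast local convergence. We do not claim that the exponent 4 is optimal, and better exponents are known for monotone problems.

Section 2 introduces area monotone mappings, and Section 3 contains the main estimate. Sufficient conditions and examples appear in Section 4, and the global convergence results in Section 5. In Section 6 we show that the local rates of [16] are retained. We also address a question left open there: at a solution where $h'$ is nonsingular, the residual converges Q-linearly for any choice of subproblem tolerances.

Throughout, $n\ge2$ and $f$ is continuously differentiable on an open set containing $\mathbb R^n_+$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[x]_+=\max(x,0)$. Results from [16] are numbered as in the preprint.

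## 2 Global Properties

Areas in $\mathbb R^n$ can be described by skew-symmetric matrices. For such a matrix $X$ let

$$|X|_2=\Big(\sum_{i<j}X_{ij}^2\Big)^{1/2}.$$

If $a\wedge b=ab^T-ba^T$, then $|a\wedge b|_2$ is the area of the parallelogram spanned by $a$ and $b$. Also, $(Aa)\wedge(Ab)=A(a\wedge b)A^T$ for every matrix $A$.

A norm $|\cdot|$ on the skew-symmetric matrices is *admissible* if $|ZXZ|\le|X|$ for every diagonal matrix $Z$ with entries in $\{0,1\}$. We scale the norm and choose $\Gamma\ge1$ so that

$$|X|_2\le|X|\le\Gamma|X|_2 .$$

The norm $|\cdot|_2$ is admissible, with $\Gamma=1$.

**Definition 2.1** *The mapping $f$ is area monotone on a set $K$, with modulus $\mu\ge0$, if there is an admissible norm such that*

$$\big|e^{-tf'(x)}\,X\,e^{-tf'(x)^T}\big|\le e^{-\mu t}|X|$$

*for all $x\in K$, all $t\ge0$, and all skew-symmetric $X$. If no modulus is mentioned, then $\mu=0$.*

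We show in Section 4 that for the norm $|\cdot|_2$ this means $\lambda_1(x)+\lambda_2(x)\ge\mu$. Note that adding $\sigma(x-x_0)$ to $f(x)$ increases the modulus by $2\sigma$.

We study the projection mapping

$$T(x)=\Pi(x-\tau g(x)),$$

where $\Pi$ is the projection onto a set $\Omega$ that is either $\mathbb R^n_+$ or a box $[0,R]^n$. The mapping $g$ has the same smoothness as $f$, and will eventually be a regularization of $f$.

**Assumption A.** The set $K\subset\Omega$ is compact and convex, with diameter at most $D$, and $T(K)\subset K$. On $K$, the mapping $g$ is area monotone with modulus $\mu>0$ and satisfies $\|g'(x)\|\le L$ and $\|g(x)\|\le M$. The step size satisfies

$$0<\tau\le\frac{\mu}{100\,\Gamma L^2}. \tag{2.1}$$

If $A=g'(x)$ with $x\in K$, then

$$e^{-2Lt}|X|_2\le|e^{-tA}Xe^{-tA^T}|_2\le\Gamma e^{-\mu t}|X|_2,\qquad t\ge0 .$$

Letting $t$ tend to infinity and using (2.1), we obtain

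$$\mu\le2L,\qquad \tau L\le 1/50 . \tag{2.2}$$

The area of a Lipschitz mapping $S:[0,1]^2\to K$ is the integral of $|\partial_1S\wedge\partial_2S|_2$. The mapping $T$ may increase distances, but its powers reduce areas.

**Lemma 2.2** *If Assumption A holds and $S:[0,1]^2\to K$ is Lipschitz, then*

$$\operatorname{area}(T^j\circ S)\le\Gamma e^{-j\tau\mu/2}\operatorname{area}(S),\qquad j\ge0 .$$

**Proof.** Let $A=g'(x)$ with $x\in K$, and set $E=e^{-\tau A}$ and $F=I-\tau A$. By (2.2), both matrices have norm at most $3/2$, and $\|F-E\|\le\tau^2L^2$. The identity

$$FXF^T-EXE^T=(F-E)XF^T+EX(F-E)^T,$$

estimated in the Frobenius norm, gives $|FXF^T-EXE^T|_2\le3\tau^2L^2|X|_2$. Since $e^{-t}\le1-\frac34t$ for $0\le t\le\frac12$, condition (2.1) implies that

$$|FXF^T|\le\big(e^{-\tau\mu}+3\Gamma\tau^2L^2\big)|X|\le(1-\tfrac12\tau\mu)|X|\le e^{-\tau\mu/2}|X|. \tag{2.3}$$

The mapping $W=S-\tau\, g\circ S$ is Lipschitz, and $\partial_iW=F\,\partial_iS$ almost everywhere, where $F$ is evaluated at $x=S$. Each component of $\Pi\circ W$ is a truncation of the corresponding component of $W$. At almost every point, truncation either leaves the gradient of a Lipschitz function unchanged or replaces it by zero. Hence, almost everywhere,

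$$\partial_1(T\circ S)\wedge\partial_2(T\circ S)=ZF(\partial_1S\wedge\partial_2S)F^TZ$$

for a diagonal matrix $Z$, depending on the point, with entries in $\{0,1\}$. By admissibility and (2.3), composition with $T$ multiplies the integral of $|\partial_1S\wedge\partial_2S|$ by at most $e^{-\tau\mu/2}$. The result follows by applying this bound $j$ times and comparing the two norms. ■

For a Lipschitz path $\gamma:[0,1]\to K$ define

$$I(\gamma)=\int_0^1 g(\gamma(t))^T\gamma'(t)\,dt .$$

This integral is additive under concatenation and changes sign under reversal. If $\gamma$ is closed, then $I(\gamma)$ is the circulation of $g$ along $\gamma$.

**Lemma 2.3** *If Assumption A holds and $\gamma$ is a closed Lipschitz path in $K$ of length at most $\ell$, then*

$$|I(T^j\circ\gamma)|\le\Gamma Le^{-j\tau\mu/2}\,\ell\min\{\ell/2,D\},\qquad j\ge0 .$$

**Proof.** For a Lipschitz mapping $S:[0,1]^2\to K$, Stokes' theorem shows that the circulation along the boundary of $S$ equals

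$$\int_{[0,1]^2}\partial_2S^T\big(g'(S)-g'(S)^T\big)\partial_1S .$$

(The Lipschitz case follows from the smooth case by mollifying $S$.) The integrand does not change if $\partial_2S$ is replaced by its component orthogonal to $\partial_1S$. The circulation is therefore at most $2L\operatorname{area}(S)$ in absolute value.

Now take the cone $S(s,t)=(1-t)\gamma(0)+t\gamma(s)$, which lies in $K$. Since $\|\gamma(s)-\gamma(0)\|\le\min\{\ell/2,D\}$, its area is at most $\frac12\ell\min\{\ell/2,D\}$. The boundary of $T^j\circ S$ consists, up to orientation, of $T^j\circ\gamma$ and three constant paths. Lemma 2.2 completes the proof. ■

## 3 The Projection Iteration

If $g$ is the gradient of a function, then short projection steps reduce that function, and so the squared step lengths have a finite sum. In terms of line integrals, this argument works because the circulation along the polygon through the iterates is zero. For an area monotone mapping the circulation need not be zero. However, the polygon is nearly invariant under $T$, while $T$ reduces areas. We show that these two facts make the circulation small enough to reach the same conclusion.

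**Theorem 3.1** *Let Assumption A hold. If $u_0\in K$ and $u_{j+1}=T(u_j)$, then*

$$\sum_{j=0}^\infty\|u_{j+1}-u_j\|^2\le\frac{36\,\tau\,\Gamma L^2}{\mu}\,D\Big(D+\frac ML\Big). \tag{3.1}$$

**Proof.** Set $d_j=u_{j+1}-u_j$, fix $N\ge1$, and let $\Sigma=\sum_{j<N}\|d_j\|^2$. Let $c_j$ be the segment from $u_j$ to $u_{j+1}$, and let $b$ be the segment from $u_N$ to $u_0$. Denote by $P$ the closed path formed by $c_0,\dots,c_{N-1},b$.

We first bound $\Sigma$ in terms of $I(P)$. The defining inequality of the projection gives $g(u_j)^Td_j\le-\|d_j\|^2/\tau$, and thus

$$I(c_j)\le g(u_j)^Td_j+\tfrac12L\|d_j\|^2\le-\Big(\frac1\tau-\frac L2\Big)\|d_j\|^2 .$$

Since $|I(b)|\le MD$, it follows that

$$\Big(\frac1\tau-\frac L2\Big)\Sigma\le|I(P)|+MD . \tag{3.2}$$

Next let $m=\lceil1/(2\tau L)\rceil$ and $U=T^m$. By (2.2) we have $0.5\le m\tau L\le0.52$. Since $T$ has Lipschitz constant $1+\tau L$ on $K$, the mapping $U$ has Lipschitz constant at most $e^{0.52}<2$. Moreover,

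$$1-e^{-m\tau\mu/2}\ge1-e^{-\mu/(4L)}\ge\frac{\mu}{6L}.$$

Write $I_p(\gamma)=I(U^p\circ\gamma)$. Lemma 2.3 shows that every closed Lipschitz path $\gamma$ in $K$ of length at most $\ell$ satisfies

$$\sum_{p=0}^\infty|I_p(\gamma)|\le B\,\ell\min\{\ell/2,D\},\qquad B=\frac{6\Gamma L^2}{\mu}. \tag{3.3}$$

We now split the difference between $P$ and $U\circ P$ into closed paths. Both $c_{j+m}$ and $U\circ c_j$ run from $u_{j+m}$ to $u_{j+m+1}$, and each has length at most $2\|d_j\|$. Let $\gamma_j$ be $c_{j+m}$ followed by the reverse of $U\circ c_j$. Then (3.3) yields

$$\sum_{p=0}^\infty|I_p(\gamma_j)|\le8B\|d_j\|^2 . \tag{3.4}$$

Let $\gamma_*$ be the closed path with the following four parts:

- the segments $c_0,\dots,c_{m-1}$, from $u_0$ to $u_m$;
- the reverse of $U\circ b$, from $u_m$ to $u_{N+m}$;
- the reverse of the path $c_N,\dots,c_{N+m-1}$, from $u_{N+m}$ to $u_N$;
- the segment $b$, from $u_N$ to $u_0$.

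Since $\|d_j\|\le\tau M$, the length of $\gamma_*$ is at most $3D+2m\tau M\le3D+2M/L$. Hence

$$\sum_{p=0}^\infty|I_p(\gamma_*)|\le BD\,(3D+2M/L). \tag{3.5}$$

Additivity of the line integral gives

$$\sum_{j<N}I_p(\gamma_j)=\sum_{j=m}^{N+m-1}I_p(c_j)-\sum_{j<N}I_{p+1}(c_j),$$

$$I_p(\gamma_*)=\sum_{j<m}I_p(c_j)-\sum_{j=N}^{N+m-1}I_p(c_j)+I_p(b)-I_{p+1}(b).$$

Adding these equations, we obtain

$$I_p(P)-I_{p+1}(P)=\sum_{j<N}I_p(\gamma_j)+I_p(\gamma_*).$$

By (3.3), $I_p(P)$ tends to zero as $p\to\infty$. We can therefore sum over $p$ and use (3.4) and (3.5) to conclude that

$$|I(P)|\le8B\,\Sigma+BD\,(3D+2M/L).$$

Substitute this bound into (3.2). Since $B\ge3L$ by (2.2),

$$\Big(\frac1\tau-\frac L2-8B\Big)\Sigma\le3BD\Big(D+\frac ML\Big).$$

Conditions (2.1) and (2.2) give $8B\le0.48/\tau$ and $L/2\le0.01/\tau$. Thus $\Sigma\le6\tau BD(D+M/L)$ for every $N$, which is (3.1). ■

The restriction $\tau=O(\mu/L^2)$ has the same form as the classical restriction for strongly monotone mappings [8, Chapter 12]. In that case $T$ is a contraction. Under Assumption A it may have several fixed points.

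Theorem 3.1 fails if we only require the sum of the *three* smallest eigenvalues to be positive. Let $n=3$, $K=\Omega=[0,6]^3$, and $\zeta=(x_1-3)+\mathrm i(x_2-3)$. Define $g$ by

$$g_1+\mathrm ig_2=(|\zeta|^2-1+\mathrm i)\zeta,\qquad g_3=3x_3 .$$

The trace of $g'(x)$ is $4|\zeta|^2+1$. For any $\tau\in(0,1)$, consider the circle on which $x_3=0$ and $\tau(|\zeta|^2-1)=1-\sqrt{1-\tau^2}$. On this circle $T$ multiplies $\zeta$ by $\sqrt{1-\tau^2}-\mathrm i\tau$, so all steps have the same positive length.

We treat the case of modulus zero by Tikhonov regularization. Given $x_0\ge0$ and positive $\sigma$ and $\tau$, let $g(x)=f(x)+\sigma(x-x_0)$. A *stage* starts from $u_0=x_0$ and consists of the $N=\lceil(\sigma\tau)^{-2}\rceil$ steps

$$u_{j+1}=[u_j-\tau g(u_j)]_+,\qquad v_{j+1}=\frac1\tau[\tau g(u_j)-u_j]_+,\qquad 0\le j<N. \tag{3.6}$$

Each pair $(u_j,v_j)$ with $j\ge1$ is nonnegative and complementary.

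**Corollary 3.2** *Let $K\subset\mathbb R^n_+$ be a compact convex set that contains $x_0$ and has diameter at most $D$. Assume that $f$ is area monotone on $K$, that*

$$\|f'(x)\|\le L,\qquad\|f(x)\|\le LD,\qquad x\in K, \tag{3.7}$$

*and that*

$$0<\sigma\le L,\qquad0<\tau\le\frac{\sigma}{200\,\Gamma L^2}. \tag{3.8}$$

*If $x\mapsto[x-\tau g(x)]_+$ maps $K$ into $K$, or if $K=[0,R]^n$ and $u_1,\dots,u_N\in K$, then*

$$\min_{1\le j\le N}\|h(u_j,v_j)\|\le3\sigma D .$$

**Proof.** Take $\Omega=\mathbb R^n_+$ in the first case and $\Omega=K$ in the second. In both cases $u_{j+1}=T(u_j)$ for $j<N$. Assumption A holds with $2\sigma$, $2L$, and $2LD$ in place of $\mu$, $L$, and $M$. Theorem 3.1 therefore gives

$$\sum_{j<N}\|u_{j+1}-u_j\|^2\le\frac{144\,\tau\Gamma L^2}{\sigma}D^2\le D^2 .$$

Hence $\|u_{j+1}-u_j\|\le\sigma\tau D$ for some $j<N$. Since $v_{j+1}=g(u_j)+(u_{j+1}-u_j)/\tau$ and $\tau L\le1$, for this index

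$$\|h(u_{j+1},v_{j+1})\|=\|f(u_{j+1})-v_{j+1}\|\le\Big(L+\frac1\tau\Big)\|u_{j+1}-u_j\|+\sigma D\le3\sigma D .\qquad■$$

## 4 Sufficient Conditions

Area monotonicity can be checked from the Jacobian matrix. The next two results are standard formulas for second additive compound matrices (see Muldowney [17]), and we include the short proofs.

**Theorem 4.1** *The mapping $f$ is area monotone on $K$ with modulus $\mu$, for the norm $|\cdot|_2$, if and only if $\lambda_1(x)+\lambda_2(x)\ge\mu$ on $K$.*

**Proof.** Let $A=f'(x)$, let $H$ be its symmetric part, and let $X(t)=e^{-tA}X(0)e^{-tA^T}$. Differentiation gives

$$\frac{d}{dt}|X|_2^2=-2\operatorname{tr}(HXX^T).$$

Since $X$ is skew-symmetric, $XX^T=\sum_ia_iQ_i$, where the $Q_i$ are orthogonal projectors of rank two, $a_i\ge0$, and $\sum_ia_i=|X|_2^2$. The minimum of $\operatorname{tr}(HQ)$ over such projectors is $\lambda_1+\lambda_2$, which proves sufficiency. For necessity, let $X(0)$ be the wedge product of orthonormal eigenvectors for $\lambda_1$ and $\lambda_2$, and evaluate the derivative at $t=0$. ■

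**Theorem 4.2** *The mapping $f$ is area monotone on $K$ with modulus $\mu$ if there is a vector $d>0$ such that the entries $a_{ij}$ of $f'(x)$ satisfy*

$$a_{ii}+a_{jj}-\sum_{k\ne i,j}\Big(|a_{ik}|\frac{d_k}{d_i}+|a_{jk}|\frac{d_k}{d_j}\Big)\ge\mu,\qquad i<j,\quad x\in K .$$

**Proof.** Use a multiple of the admissible norm $\max_{i<j}|X_{ij}|/(d_id_j)$. With $A=f'(x)$, the operator $\mathcal AX=AX+XA^T$ satisfies

$$(\mathcal AX)_{ij}=(a_{ii}+a_{jj})X_{ij}+\sum_{k\ne i,j}(a_{ik}X_{kj}+a_{jk}X_{ik}).$$

Hence $|X-t\mathcal AX|\le(1-t\mu)|X|$ for all sufficiently small $t>0$. The result follows because $e^{-tA}Xe^{-tA^T}$ is the limit of $(I-t\mathcal A/p)^pX$ as $p\to\infty$. ■

Moré obtains regularity when $f'(x)$ is positive definite, or is an H-matrix with positive diagonal entries. Theorem 4.1 covers the first case, and Theorem 4.2 covers the second when one scaling works for all $x\in K$. Both theorems allow a negative diagonal entry, which a $P_0$-matrix cannot have.

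On the other hand, not every P-matrix is covered. If $C$ is a cyclic permutation matrix of order three, then $I+3C$ is a P-matrix with two eigenvalues whose sum is $-1$. This sum is an eigenvalue of $\mathcal A$, so Definition 2.1 fails for every norm.

The coercivity condition provides the invariant set needed in Corollary 3.2. Since (1.4) remains valid if $r$ is increased, we may assume that $r\ge2\|x_0-\bar x\|$. We then set

$$K=\{x\ge0:\|x-\bar x\|\le2r\},\qquad D=4r . \tag{4.1}$$

**Lemma 4.3** *Let* (1.4) *hold with $r\ge2\|x_0-\bar x\|$, and define $K$ and $D$ by* (4.1). *If* (3.7) *and* (3.8) *hold and $g(x)=f(x)+\sigma(x-x_0)$, then $T(x)=[x-\tau g(x)]_+$ maps $K$ into $K$.*

**Proof.** On $K$ we have $\|g(x)\|\le8Lr$ and $\|T(x)-\bar x\|\le\|x-\bar x-\tau g(x)\|$. If $\|x-\bar x\|\le r$, then $\|T(x)-\bar x\|\le r+8\tau Lr\le2r$. Otherwise (1.4) gives

$$(x-\bar x)^Tg(x)\ge\sigma(x-\bar x)^T(x-x_0)\ge\tfrac12\sigma r^2,$$

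and therefore

$$\|T(x)-\bar x\|^2\le\|x-\bar x\|^2-\tau\sigma r^2+64\tau^2L^2r^2\le\|x-\bar x\|^2 .\qquad■$$

A family of examples in any dimension is

$$f(x)=G(x)+\sum_{i=1}^q\frac{\kappa_i\,(x-a_i)}{\delta_i+\|x-a_i\|^2},\qquad \kappa_i\ge0,\quad\delta_i>0,$$

where $G$ is monotone and continuously differentiable, and the problem for $G$ has a solution $\bar x$. The added terms are gradients of nonconvex logarithmic potentials, which are 2-plurisubharmonic in the sense of Harvey and Lawson [10]. For the $i$th term, the sum of the two smallest eigenvalues of the Jacobian matrix is $2\kappa_i\delta_i/(\delta_i+\|x-a_i\|^2)^2$. Since $\lambda_1+\lambda_2$ is superadditive, (1.3) holds. Since $(x-\bar x)^TG(x)\ge0$ for $x\ge0$, condition (1.4) holds for any $r>\max_i\|a_i-\bar x\|$. There is no restriction on the number, the positions, or the weights of these terms.

A small example shows that the earlier hypotheses can fail in this class. Let

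$$f(x)=\begin{pmatrix}2+\cos x_1-x_2\\x_1+2x_2-12\end{pmatrix}. \tag{4.2}$$

Here $\lambda_1+\lambda_2=2-\sin x_1\ge1$. Condition (1.4) holds with $\bar x=0$ and large $r$, because $x^Tf(x)\ge x_1+2x_2^2-12x_2$ on the orthant. The mapping is not a $P_0$-function, since $\partial f_1/\partial x_1$ takes negative values.

Let $\varphi(t)=t+2\cos t-8$, so that $2f_1+f_2=\varphi(x_1)$. For $y\ge0$,

$$\sqrt5\,\|h(x,y)\|\ge-2(f_1-y_1)-(f_2-y_2)\ge-\varphi(x_1).$$

The function $\varphi$ has a negative local maximum at $\pi/6$. Equality holds above when $x_1=\pi/6$, $y=0$, and $x_2\approx5.16$ is chosen so that $f_2=\varphi(\pi/6)/5$. This point is a local minimizer of (1.2) that does not solve (1.1), so it is not regular by [16, Theorem 3.2].

The function $\varphi$ has a zero $t$ in each of $(\pi,2\pi)$, $(2\pi,3\pi)$, and $(3\pi,11)$, and each zero gives a positive solution $(t,6-t/2)$. At these solutions $\det f'=\varphi'(t)\ne0$, because a common zero of $\varphi$ and $\varphi'$ would equal $8\pm\sqrt3$ and also be a rational multiple of $\pi$.

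The weak Minty condition [6] requires a solution $x^*$ and a constant $\rho\ge0$ such that

$$f(x)^T(x-x^*)\ge-\rho\|f(x)\|^2,\qquad x>0 .$$

Pseudomonotonicity at $x^*$ implies this inequality with $\rho=0$. For (4.2) it fails for every $x^*$ and every $\rho$. Indeed, choose one of the three solutions $x'\ne x^*$. For small $t>0$ the inverse function theorem gives $x$ near $x'$ with $f(x)=-t(x'-x^*)$. The left side is then negative and of order $t$, while the right side is of order $t^2$.

## 5 Global Convergence

We first recall the trust region iteration of [16, Section 5]. Let $\theta(z)=\frac12\|h(z)\|^2$, and define

$$s(z,\alpha)=[z-\alpha\nabla\theta(z)]_+-z,\qquad\psi_k(s)=\tfrac12\|h(z_k)+h'(z_k)s\|^2-\theta(z_k).$$

The method uses constants $c_0\in(0,\frac12)$, $c_1,c_2,c_3>0$, and $0<\eta_1<\eta_2<1$. Given $z_k\ge0$ and a radius $\Delta_k>0$, the Cauchy step $s_k^C=s(z_k,\alpha_k)$ satisfies

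$$\psi_k(s_k^C)\le c_0\nabla\theta(z_k)^Ts_k^C,\qquad\|s_k^C\|\le c_1\Delta_k . \tag{5.1}$$

In addition, either $\alpha_k\ge c_2$, or $\alpha_k\ge c_3\bar\alpha$ for some $\bar\alpha>0$ such that $\bar s=s(z_k,\bar\alpha)$ satisfies

$$\psi_k(\bar s)\ge(1-c_0)\nabla\theta(z_k)^T\bar s\qquad\text{or}\qquad\|\bar s\|\ge c_1\Delta_k . \tag{5.2}$$

The trial step is any $s_k$ with

$$\psi_k(s_k)\le c_0\psi_k(s_k^C),\qquad\|s_k\|\le c_1\Delta_k,\qquad z_k+s_k\ge0 . \tag{5.3}$$

It is accepted if the ratio $\rho_k=(\theta(z_k+s_k)-\theta(z_k))/\psi_k(s_k)$ exceeds $\eta_1$, and otherwise $z_{k+1}=z_k$. The radius is updated by the rules in [16]; in particular, it is not reduced when $\rho_k\ge\eta_2$. At a stationary point of (1.2) we set $z_{k+1}=z_k$.

To state the regularity condition at $x\ge0$, partition the indices into

$$\mathcal P=\{i:x_i>0,\ f_i(x)>0\},\qquad\mathcal N=\{i:x_i>0,\ f_i(x)<0\},\qquad\mathcal R=\{i:x_i=0,\ f_i(x)<0\},$$

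and the remaining set $\mathcal C$. The point $x$ is *regular* if for every nonzero $v$ with $v_{\mathcal C}=0$, $v_{\mathcal P}>0$, and $v_{\mathcal N\cup\mathcal R}<0$, there is a vector $p$ with $p_{\mathcal P}\ge0$, $p_{\mathcal C\cup\mathcal R}\le0$, and $v^Tf'(x)p>0$. We use two known facts.

- **(F1)** If a sequence generated by the trust region iteration is bounded, then all its limit points are stationary points of (1.2). See [3, Theorem 5.4] and the proof of [16, Theorem 5.1].
- **(F2)** If $(x,y)$ is a stationary point of (1.2) and $x$ is regular, then $h(x,y)=0$. See [16, Theorem 3.2] and its proof.

The modified method follows the strategy of Billups and Ferris [1], in that perturbed problems supply a better point when the descent method stops making progress. We say that $z\ge0$ is *stalled* if

$$\|s(z,1)\|\le\|h(z)\|^2\qquad\text{or}\qquad\|z\|\,\|h(z)\|\ge1 . \tag{5.4}$$

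Given $z_0=(x_0,y_0)\ge0$ and positive parameters $(\sigma_l,\tau_l)$, the *auxiliary sequence* consists of the pairs $(u_j,v_j)$ obtained by running the stages (3.6) for $l=0,1,\dots$ in succession.

**Iteration $k$ of the modified method.**

1. Compute the next pair of the auxiliary sequence. Let $w_k$ be a pair of least residual among those computed so far.
2. If $z_k$ is stalled and $\|h(w_k)\|\le\frac12\|h(z_k)\|$, *restart* by setting $z_{k+1}=w_k$ and $\Delta_{k+1}=\Delta_0$.
3. Otherwise obtain $z_{k+1}$ and $\Delta_{k+1}$ from one trust region iteration.

All points are nonnegative, and $\|h(z_k)\|$ is nonincreasing. The method stops if $h(z_k)=0$, so we assume that this does not happen.

**Theorem 5.1** *Let $z_k=(x_k,y_k)$ be generated by the modified method from any $z_0\ge0$, with $\sigma_l\to0$ and $\tau_l/\sigma_l\to0$. Assume that one of the following conditions holds.*

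(a) *The sequence $\{x_k\}$ is bounded and has a regular limit point.*

(b) *The mapping $f$ is area monotone on $\mathbb R^n_+$, and the points $u_j$ of all the stages lie in one bounded set.*

(c) *The mapping $f$ is area monotone on $\mathbb R^n_+$ and satisfies* (1.4).

*Then $\|h(z_k)\|$ tends to zero, and every limit point of $\{x_k\}$ solves* (1.1).

**Proof.** It suffices to show that the residual tends to zero. Indeed, if $x_k\to x^*$ along a subsequence, then $y_k\to f(x^*)$ along that subsequence, and thus $f(x^*)\ge0$ and $h(x^*,f(x^*))=0$.

Each restart reduces the residual by at least one half, so we may assume that there are finitely many restarts. From some index on, $\{z_k\}$ is then generated by the trust region iteration.

In case (a), the sequence $\{y_k\}$ is bounded because $\|f(x_k)-y_k\|\le\|h(z_0)\|$. By (F1) and (F2), $h$ vanishes at a limit point of $\{z_k\}$. Since the residuals are nonincreasing, they tend to zero.

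In case (b), let $K=[0,R]^n$, with $R>0$, contain all the points $u_j$, and let $D=R\sqrt n$. In case (c), define $K$ and $D$ by (4.1). In both cases choose $L>0$ so that (3.7) holds. Condition (3.8) is satisfied by all stages with $l$ sufficiently large. Corollary 3.2, together with Lemma 4.3 in case (c), shows that each of these stages contains a pair with residual at most $3\sigma_lD$. Hence $\|h(w_k)\|\to0$.

Suppose that $\|h(z_k)\|\ge\delta>0$ for all $k$. For large $k$ we have $\|h(w_k)\|\le\delta/2$, and yet no restart occurs. Thus $z_k$ is not stalled, and (5.4) gives

$$\|z_k\|<1/\delta,\qquad\|s(z_k,1)\|>\delta^2 .$$

The first inequality and (F1) show that $\{z_k\}$ has a stationary limit point. This contradicts the second inequality, because $s(\cdot,1)$ is continuous and vanishes at stationary points. ■

Case (a) is the hypothesis of [16, Theorem 5.1]. Case (c) makes no assumption on the iterates. It applies to (4.2) even if the method is started at the irregular local minimizer. The parameters require no information about $f$; for example, we can take $\sigma_l=2^{-l}$ and $\tau_l=4^{-l}$.

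If bounds on $f$ and $f'$ are available, the convergence can be quantified.

**Theorem 5.2** *Let* (1.4) *hold with $r\ge2\|x_0-\bar x\|$, and define $K$ and $D$ by* (4.1). *Assume that $f$ is area monotone on $K$ and satisfies* (3.7) *with $L>0$. Choose*

$$\sigma_l=2^{-l}L,\qquad\tau_l=\frac{\sigma_l}{200\,\Gamma L^2}.$$

*There is an absolute constant $c$ such that, for $0<\varepsilon\le LD$,*

$$\|h(w_k)\|\le\varepsilon\qquad\text{whenever}\qquad k\ge c\,\Gamma^2\Big(\frac{LD}{\varepsilon}\Big)^4 .$$

*Moreover, $\|h(z_k)\|$ tends to zero.*

**Proof.** Every stage satisfies (3.8). By Lemma 4.3 and Corollary 3.2, stage $l$ contains a pair with residual at most $3\cdot2^{-l}LD$. The first $l$ for which this bound is at most $\varepsilon$ satisfies $2^l\le6LD/\varepsilon$. Stage $i$ has $\lceil(200\Gamma)^216^i\rceil$ steps, so the stages $0,\dots,l$ together have at most

$$3(200\Gamma)^216^l\le3(200\Gamma)^2(6LD/\varepsilon)^4$$

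steps. This proves the first claim. In particular $\|h(w_k)\|\to0$, and the second claim follows as in the proof of Theorem 5.1. ■

Under (1.3) we have $\Gamma=1$, and the bound depends only on $LD/\varepsilon$. For the norm of Theorem 4.2, the constant $\Gamma$ depends on $n$ and on the scaling vector. The bound concerns $w_k$, so a stopping test should examine both $w_k$ and $z_k$.

## 6 Superlinear Convergence

It remains to show that the restarts do not disturb the local behavior. In this section $z^*=(x^*,y^*)\ge0$ satisfies $h(z^*)=0$, and $h'(z^*)$ is nonsingular. By [16, Theorem 6.1], nonsingularity means that $x^*+f(x^*)>0$ and that the principal submatrix of $f'(x^*)$ on $\{i:x_i^*>0\}$ is nonsingular. Area monotonicity is not needed here.

**Lemma 6.1** *There are constants $\beta\ge1$ and $\delta>0$ such that, if $z\ge0$ and $0<\|z-z^*\|\le\delta$, then*

$$\|h'(z)\|\le\beta,\qquad\|h'(z)^{-1}\|\le\beta,\qquad\|z-z^*\|\le\beta\|h(z)\|, \tag{6.1}$$

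$$\nabla\theta(z)^Ts(z,\alpha)\le-\tfrac14\min\Big\{1,\frac{\alpha}{2\beta^2}\Big\}\|h(z)\|^2,\qquad\alpha>0, \tag{6.2}$$

*and $z$ is not stalled.*

**Proof.** The bounds (6.1) follow from the continuity of $h'$ and the nonsingularity of $h'(z^*)$. Let $v=z^*-z$. Since $h'(z)v=-h(z)+o(\|v\|)$, we have $\nabla\theta(z)^Tv\le-\frac12\|h(z)\|^2$ if $\delta$ is small.

The vector $s(z,\alpha)$ minimizes $\nabla\theta(z)^Ts+\|s\|^2/(2\alpha)$ subject to $z+s\ge0$. Comparison with $tv$, where $t=\min\{1,\alpha/(2\beta^2)\}$, gives

$$\nabla\theta(z)^Ts(z,\alpha)\le\Big(-\frac t2+\frac{t^2\beta^2}{2\alpha}\Big)\|h(z)\|^2\le-\frac t4\|h(z)\|^2 .$$

This is (6.2). Taking $\alpha=1$ and using $\|\nabla\theta(z)\|\le\beta\|h(z)\|$, we obtain $\|s(z,1)\|\ge\|h(z)\|/(8\beta^3)$. Both inequalities in (5.4) therefore fail if $\delta$ is small enough. ■

The next proof adapts the argument of [16, Theorem 6.2].

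**Theorem 6.2** *If $z^*$ is a limit point of the sequence $\{z_k\}$ generated by the modified method, then there are finitely many restarts and $\{z_k\}$ converges to $z^*$.*

**Proof.** The residuals are nonincreasing, so they tend to $\|h(z^*)\|=0$. Choose $k$ with $\|z_k-z^*\|\le\delta$ and $3\beta\|h(z_k)\|\le\delta$. By Lemma 6.1, iteration $k$ is not a restart. Since $\psi_k(s_k)\le0$, we have $\|h'(z_k)s_k\|\le2\|h(z_k)\|$, and hence

$$\|s_k\|\le2\beta\|h(z_k)\| . \tag{6.3}$$

It follows that $\|z_{k+1}-z^*\|\le3\beta\|h(z_k)\|\le\delta$. By induction, all later iterates stay in this neighborhood and no further restart occurs. Convergence follows from (6.1). ■

The tail of $\{z_k\}$ is thus a sequence of the original method, and [16, Theorem 6.5] applies to it. That theorem assumes that $f'$ is Lipschitz continuous near $x^*$ and that $s_k$ is computed by the minor iterations of [16, Section 6]. It also assumes that, for some fixed $c_*\in(0,c_1)$,

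$$\big\|Z_kh'(z_k)^T[h(z_k)+h'(z_k)s_k]\big\|\le\xi_k\|h(z_k)\|\qquad\text{whenever}\quad\|s_k\|\le c_*\Delta_k, \tag{6.4}$$

where $Z_k$ sets to zero the components at which $z_k+s_k$ vanishes. The convergence is then Q-superlinear if $\xi_k\to0$, and Q-quadratic if $\xi_k=O(\|h(z_k)\|)$.

Moré obtains a linear rate only when $\limsup\xi_k$ is sufficiently small. He leaves open the case of an arbitrary value below one, and suggests that the rate may then be R-linear. A Cauchy decrease argument confirms this, even without (6.4). We use the norm $\|v\|_*=\|h'(z^*)v\|$ that Dembo, Eisenstat, and Steihaug [5] used for inexact Newton methods.

**Theorem 6.3** *If $z^*$ is a limit point of the sequence $\{z_k\}$ generated by the original or the modified method, then*

$$\limsup_{k\to\infty}\frac{\|z_{k+1}-z^*\|_*}{\|z_k-z^*\|_*}=\limsup_{k\to\infty}\frac{\|h(z_{k+1})\|}{\|h(z_k)\|}<1 .$$

*In particular, $\{z_k\}$ converges at least R-linearly in every norm.*

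**Proof.** The proof of Theorem 6.2 applies to both methods, so $z_k\to z^*$. We consider only indices so large that Lemma 6.1 applies and no restart occurs. Write $r_k=\|h(z_k)\|$.

If the first inequality in (5.2) holds, then

$$\tfrac12\beta^2\|\bar s\|^2\ge\tfrac12\|h'(z_k)\bar s\|^2\ge-c_0\nabla\theta(z_k)^T\bar s\ge c_0\|\bar s\|^2/\bar\alpha .$$

Since $\bar s\ne0$ by (6.2), this gives $\bar\alpha\ge2c_0/\beta^2$. If the second inequality holds, then $c_1\Delta_k\le\bar\alpha\beta r_k$. In all cases $\alpha_k$ is bounded below by a fixed positive multiple of $\min\{1,\Delta_k/r_k\}$. By (5.1), (5.3), and (6.2), there is a constant $\nu>0$ such that

$$-\psi_k(s_k)\ge\nu\,r_k\min\{r_k,\Delta_k\}. \tag{6.5}$$

Let $e_k=h(z_k+s_k)-h(z_k)-h'(z_k)s_k$. Continuity of $h'$ gives $\|e_k\|=o(\|s_k\|)$, while (5.3) and (6.3) give $\|s_k\|=O(\min\{r_k,\Delta_k\})$. Therefore

$$|\theta(z_k+s_k)-\theta(z_k)-\psi_k(s_k)|\le r_k\|e_k\|+\tfrac12\|e_k\|^2=o\big(r_k\min\{r_k,\Delta_k\}\big).$$

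Together with (6.5), this shows that $\rho_k\to1$. Eventually all steps are accepted and the radius is no longer reduced, so $\Delta_k\ge r_k$ for large $k$. Then (6.5) yields $r_{k+1}^2\le(1-2\eta_1\nu)r_k^2$. The two upper limits are equal because $r_k/\|z_k-z^*\|_*\to1$. ■

Theorem 6.3 does not assert Q-linear convergence in the Euclidean norm, and we leave that part of the question open.

## References

[1] S. C. Billups and M. C. Ferris, *QPCOMP: A quadratic programming based solver for mixed complementarity problems*, Math. Programming, 76 (1997), pp. 533–562.

[2] S. C. Billups and L. T. Watson, *A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems*, SIAM J. Optim., 12 (2002), pp. 606–626.

[3] J. V. Burke, J. J. Moré, and G. Toraldo, *Convergence properties of trust region methods for linear and convex constraints*, Math. Programming, 47 (1990), pp. 305–336.

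[4] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Programming, 75 (1996), pp. 407–439.

[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[6] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, *Efficient methods for structured nonconvex-nonconcave min-max optimization*, in Proceedings of AISTATS, 2021.

[7] B. C. Eaves and R. Saigal, *Homotopies for computation of fixed points on unbounded regions*, Math. Programming, 3 (1972), pp. 225–237.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[9] F. Facchinei and J. Soares, *A new merit function for nonlinear complementarity problems and a related algorithm*, SIAM J. Optim., 7 (1997), pp. 225–247.

[10] F. R. Harvey and H. B. Lawson, Jr., *p-convexity, p-plurisubharmonicity and the Levi problem*, Indiana Univ. Math. J., 62 (2013), pp. 149–169.

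[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), pp. 379–416.

[12] Y. Li and J. S. Muldowney, *On Bendixson's criterion*, J. Differential Equations, 106 (1993), pp. 27–39.

[13] M. Y. Li and J. S. Muldowney, *On R. A. Smith's autonomous convergence theorem*, Rocky Mountain J. Math., 25 (1995), pp. 365–379.

[14] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[15] J. J. Moré, *Coercivity conditions in nonlinear complementarity problems*, SIAM Rev., 16 (1974), pp. 1–16.

[16] J. J. Moré, *Global methods for nonlinear complementarity problems*, Preprint MCS-P429-0494, Argonne National Laboratory, 1994; also Math. Oper. Res., 21 (1996), pp. 589–614.

[17] J. S. Muldowney, *Compound matrices and ordinary differential equations*, Rocky Mountain J. Math., 20 (1990), pp. 857–872.

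[18] R. A. Smith, *Some applications of Hausdorff dimension inequalities for ordinary differential equations*, Proc. Roy. Soc. Edinburgh Sect. A, 104 (1986), pp. 235–259.

[19] C. Wu, I. Kanevskiy, and M. Margaliot, *k-contraction: Theory and applications*, Automatica, 136 (2022), 110048.

[20] L. Zhao, D. Zhu, and S. Zhang, *New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions*, arXiv:2510.12105, 2025.
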